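\documentclass[reqno,12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\HH}{\mathbf H}
\newcommand{\RR}{\mathbf R}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\ZZ}{\mathbf Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\prf}[1]{\medskip\noindent{\bf Proof of #1.}}

\begin{document}

\title[The Littlewood--Offord problem for small atoms]
{On the Littlewood--Offord problem for summands with small atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large an atom of a weighted sum of $n$ independent
identically distributed random variables can be, relative to the
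largest atom of one summand, when the latter tends to zero. For all
nonzero integer coefficients we determine the logarithm of the
extremal ratio up to a factor $1+\eps$ and an additive term
$c(\eps)\log n$. The answer combines the heights of subvectors of
the coefficient vector with K\"orner's entropy. It also gives, with
the same accuracy, the maximal number of solutions of a linear
equation in a large finite set of integers. The formula extends to
coefficients from real number fields of bounded degree. For
arbitrary nonzero real coefficients we find the order of magnitude
of the logarithm.
\end{abstract}

\maketitle

Consider the weighted sum $S_a=\sum_{k=1}^n a_kX_k$, where $n\ge3$,
the coefficients $a_1,\dots,a_n$ are nonzero real numbers, and
$X_1,\dots,X_n$ are independent copies of a real random
variable~$X$. Write $Q(Y)=\sup_x\PP(Y=x)$ for the value at zero of
the concentration function of~$Y$. Always $Q(S_a)\le Q(X)$. Our
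subject is the factor by which $Q(S_a)$ must be smaller than $Q(X)$
when $X$ has only small atoms, that is, the quantity
\begin{equation}\label{kappa}
\kappa(a)=\lim_{q\downarrow0}\,
\sup\Big\{\frac{Q(S_a)}{Q(X)}:\ 0<Q(X)\le q\Big\}.
\end{equation}
The supremum is over the laws of $X$, and the vector
$a=(a_1,\dots,a_n)$ is fixed when the limit is taken. Vector
coefficients would give nothing new here, since $Q(S_a)\le Q(X)^2$
as soon as two of them are not collinear.

Bounds for $Q(S_a)$ go back to Littlewood and Offord \cite{LO} and
Erd\H os \cite{Er}, who dealt with $X=\pm1$. The inverse theorems of
Tao and Vu \cite{TV09} and of Nguyen and Vu \cite{NV}, like the
earlier results of Arak (see \cite{AZ}), show that a large atom of
the sum requires additive structure. Eliseeva and Zaitsev \cite{EZ}
reduced the problem for a general $X$ to infinitely divisible laws.
For atoms, this reduction bounds $Q(S_a)$ by a constant times the
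largest atom of the compound Poisson law whose L\'evy measure puts
mass $\PP(X_1\ne X_2)/4$ at each of the points $\pm a_k$ (see
\cite[Lemma~2]{GEZ}). It is remarked in \cite{EZ} that such
estimates discard information about the law of~$X$. For small atoms
the loss is severe: the compound Poisson law has an atom of size at
least $e^{-n/2}$, however small $Q(X)$ is. Kesten's inequality
\cite{Ke} retains the factor $Q(X)$ and gives
$\kappa(a)\le cn^{-1/2}$, but it does not depend on the
coefficients.

The problem also has a combinatorial form. For integer coefficients
put
$$
\gamma(a)=\limsup_{B\subset\ZZ,\ |B|\to\infty}\
\frac{|\{y\in B^n:\ a_1y_1+\dots+a_ny_n=0\}|}{|B|^{n-1}}.
$$
Clearly, $\gamma(a)\le\kappa(a)$. By rearrangement inequalities,
$\gamma(a)$ is largest when all $|a_k|$ are equal (see Lev
\cite{Lev}); its value is then $\sigma_n\sim\sqrt{6/(\pi n)}$.
Aaronson \cite{Aa} showed that the infimum of $\gamma(a)$ over all
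$a$ is $\sigma_nn^{1-n}$. Equations in three variables were studied
by Green and Sisask \cite{GS}, by Lev and Pinchasi \cite{LP}, and
recently by Ran\dj elovi\'c, Shao, Xu, Zhang and Zhou \cite{RS}.
These works do not say where a given long equation lies between the
two extremes. The corresponding question for sumsets has been
settled. By the results of Bukh \cite{Bu}, Krachun and Petrov
\cite{KP}, and Conlon and Lim \cite{CL}, for algebraic coefficients
the least possible limit of $|a_1B+\dots+a_nB|/|B|$ is a height of
the vector~$a$. We shall see that $\kappa(a)$ and $\gamma(a)$ depend
instead on the heights of all subvectors of~$a$.

We use the following notation. Logarithms are natural,
$[n]=\{1,\dots,n\}$, and $|B|$ is the cardinality of a finite
set~$B$. Positive absolute constants are denoted by $c$, and
positive constants depending only on $\eps$ by $c(\eps)$. The
relation $A\ll B$ means $A\le cB$, and $A\asymp B$ means
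$A\ll B\ll A$.

Suppose first that the $a_k$ are integers. The (logarithmic) height
of a nonempty set $I\subset[n]$ is
$$
h(I)=\log\frac{\max_{k\in I}|a_k|}{\gcd(a_k:k\in I)}.
$$
Define
\begin{equation}\label{Delta}
\Delta(a)=\min_{\cI}\Big(\sum_{k=1}^n\log\frac1{\PP(k\in\cI)}
+\max h(\cI)\Big).
\end{equation}
Here the minimum is over all random nonempty subsets $\cI$ of $[n]$,
and the maximum is over the values which $\cI$ takes with positive
probability. Equivalently, $\Delta(a)=\min_{T\ge0}(T+n\mathcal H_T)$,
where $\mathcal H_T$ is the K\"orner entropy \cite{KM} of the
hypergraph $\{I:h(I)\le T\}$ with the uniform distribution on its
vertices. Our main result is the following.

\begin{theorem}\label{t1}
For every\/ $\eps>0$, every\/ $n\ge3$ and all nonzero integers\/
$a_1,\dots,a_n$,
\begin{multline}\label{main}
(1-\eps)\Delta(a)-c(\eps)\log n\le\log\frac1{\kappa(a)}\\
\le\log\frac1{\gamma(a)}\le\Delta(a)+\frac12\log(100n).
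\end{multline}
\end{theorem}

Thus both $\kappa(a)$ and $\gamma(a)$ are equal to
$\exp(-(1+o(1))\Delta(a))$ whenever $\Delta(a)/\log n\to\infty$,
uniformly in the coefficients. If $\Delta(a)\ll\log n$, the theorem
says only that they are at least a negative power of~$n$. An error
term of order $\log n$ cannot be avoided, because
$\Delta(1,\dots,1)=0$.

The choice $\cI=[n]$ in \eqref{Delta} gives the height of~$a$. A
random singleton gives $n\log n$, which corresponds to Aaronson's
construction. In general one needs sets that overlap. For example,
let $a$ take each of the values $p_1p_2$, $p_1p_3$, $p_2p_3$ exactly
$n/3$ times, where the $p_i$ are distinct primes with
$\log p_i\sim tn$. A set on which $a$ takes $j$ values has height
$(j-1)tn+o(n)$ and at most $jn/3$ elements. Jensen's inequality, and
a uniformly random choice of $j$ values, give
$$
\Delta(a)/n\to\min\{\log3,\ \log(3/2)+t,\ 2t\}.
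$$
For $\log(3/2)<t<\log2$, no partition of $[n]$ attains this value.

The formula can also be evaluated when the decay is subexponential.
Since $\kappa(a)$ does not change when $a$ is multiplied by a nonzero
number, Theorem~\ref{t1} applies to rational coefficients.

\begin{corollary}\label{c1}
As\/ $n\to\infty$,
$$
\kappa\Big(1,\frac12,\dots,\frac1n\Big)
=\exp\Big(-\Big(\frac12+o(1)\Big)\frac{n(\log\log n)^2}{\log n}\Big).
$$
\end{corollary}

For real coefficients we need some more notation (see \cite{BG} for
the basic facts on heights). Let $K\subset\RR$ be a number field
with ring of integers $\cO_K$. For a place $v$ of $K$, let $K_v$ be
the completion, and let $|\alpha|_v$ be the factor by which
multiplication by $\alpha$ changes Haar measure on $K_v$. Then
$\prod_v|\alpha|_v=1$ for $\alpha\ne0$. Call a nonempty set
$I\subset[n]$ \emph{admissible} if $a_k/a_l\in K$ for all
$k,l\in I$, and put
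$$
h_K(I)=\sum_v\max_{k\in I}\log|a_k/a_l|_v .
$$
This does not depend on $l\in I$. It is nonnegative and
nondecreasing in~$I$. Define $\Delta_K(a)$ by \eqref{Delta}, with
$h_K$ in place of $h$ and with $\cI$ taking admissible values only.
Singletons are admissible, so $\Delta_K(a)\le n\log n$. For integer
coefficients, $\Delta_{\QQ}(a)=\Delta(a)$.

\begin{theorem}\label{t2}
Let\/ $n\ge3$, let\/ $a_1,\dots,a_n$ be nonzero real numbers, and
put\/ $L=\log(1/\kappa(a))$. For every number field\/ $K\subset\RR$,
\begin{equation}\label{constr}
L\le\Delta_K(a)+\tfrac12[K:\QQ]\log(100n).
\end{equation}
Conversely, for every\/ $\eps>0$ there is a number field\/
$K\subset\RR$ such that
\begin{equation}\label{conv}
\begin{aligned}
\Delta_K(a)&\le(1+\eps)L+c(\eps)\log n,\\
\tfrac12[K:\QQ]\log n&\le(1+\eps)L+c(\eps).
\end{aligned}
\end{equation}
\end{theorem}

Let $K_a$ be the field generated by those ratios $a_k/a_l$ which are
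algebraic. Replacing $K$ by $K\cap K_a$ preserves the admissible
sets and does not increase their heights. Therefore
Theorem~\ref{t2} has the following consequence.

\begin{corollary}\label{c2}
For\/ $n\ge3$ and arbitrary nonzero real coefficients,
\begin{equation}\label{order}
1+\log\frac1{\kappa(a)}\asymp
\min_{K\subset K_a}\big(\Delta_K(a)+[K:\QQ]\log n\big).
\end{equation}
Moreover, with\/ $\Delta(a)=\min_{K\subset K_a}\Delta_K(a)$, for
every\/ $\eps>0$,
$$
(1-\eps)\Delta(a)-c(\eps)\log n\le\log\frac1{\kappa(a)}
\le\Delta(a)+\tfrac12[K_a:\QQ]\log(100n).
$$
\end{corollary}

So the asymptotic formula holds whenever
$[K_a:\QQ]\log n=o(\Delta(a))$. For fields of larger degree we
obtain the order of magnitude \eqref{order}, but no asymptotic
formula. The next statement concerns the probability that a random
polynomial vanishes at a given point.

\begin{corollary}\label{c3}
Let\/ $b\ne0$ be a real algebraic number with Mahler measure\/~$M$.
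Then
$$
\lim_{n\to\infty}\kappa(b,b^2,\dots,b^n)^{-1/n}
=\min_{s=1,2,\dots}sM^{1/s}.
$$
\end{corollary}

The limit equals $M$ exactly when $M\le4$. For large $M$ it is
asymptotic to $e\log M$.

Inequality \eqref{constr} comes from a mixture of lattice laws, one
for each value of~$\cI$. This extends the construction in \cite{Aa}.
The main work is to recover $\cI$ from an arbitrary law, and it is
done in three stages. Lemma~\ref{l3} isolates one structured
component and finds the field. It uses a decomposition of the kind
introduced in \cite{GS} and applied in \cite{Aa}, together with a
soft form of the almost periodicity of convolutions (cf.\ Croot and
Sisask \cite{CS}). Lemma~\ref{l4} is the central step. It assigns to
each index a set of values of the summand, in such a way that a
large intersection of these sets forces a small height. To this end
we factor the law of a random partial sum over the places of~$K$,
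and measure how the factors react to one more summand. Conditioning
on a random set of coordinates is a known device (see, for instance,
\cite{RT}), and the use of different coefficients at different
places is akin to the lattice densities of \cite{CL}. The last stage
is a variant of the container algorithm of Kleitman and
Winston~\cite{KW}.

We need an inequality of Bobkov and Chistyakov \cite{BC}.

\begin{lemma}\label{l1}
If independent random vectors in\/ $\RR^r$ have densities bounded
by\/ $1/t_1,\dots,1/t_n$, then their sum has a density bounded by\/
$e^{r/2}\big(\sum_kt_k^{2/r}\big)^{-r/2}$.
\end{lemma}

We also use four standard facts about finite sets of real numbers
(see \cite{TV}). Ruzsa's triangle inequality is
$|C||A-B|\le|A-C||C-B|$. Ruzsa's covering lemma says that $A$ is
covered by at most $|A-B|/|B|$ translates of $B-B$. By the
Pl\"unnecke--Ruzsa inequality, if $|A-A|\le t|A|$, then a sum of $j$
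sets, each equal to $A$ or $-A$, has at most $t^j|A|$ elements.
Finally, put $\cE(A,B)=\sum_z|A\cap(B+z)|^2$. The
Balog--Szemer\'edi--Gowers theorem says that if $|A|\le tN$ and
$\cE(A,A)\ge N^3/t$, then some $A'\subset A$ satisfies
$|A'|\ge N/t'$ and $|A'-A'|\le t'N$, where $t'$ depends only on~$t$.

In the proofs of Lemmas \ref{l2}--\ref{l4} and of \eqref{constr},
the vector $a$ is fixed, and the symbols $O(\cdot)$ and $o(\cdot)$
may depend on it.

\begin{lemma}\label{l2}
Suppose that, along a sequence of laws of\/ $X$ and of points\/ $x$,
we have\/ $q=Q(X)\to0$, $q>0$ and\/
$\PP(S_a=x)\ge(\kappa_0-o(1))q$, where\/ $\kappa_0>0$. Then there
are finite sets\/ $B$ of atoms of\/ $X$, with\/ $|B|\to\infty$, such
that the equation\/ $\sum_ka_ky_k=x$ has at least\/
$(\kappa_0-o(1))|B|^{n-1}$ solutions in\/ $B^n$.
\end{lemma}

\prf{Lemma \ref{l2}} Put each atom $y$ into $B$ independently, with
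probability $\PP(X=y)/q$. On the event $S_a=x$, almost surely every
$X_k$ is an atom. Hence the expected number of solutions is at least
$q^{-n}\PP(S_a=x)$. Since $\EE|B|\le1/q$, Chernoff's inequality
gives $\EE\max(|B|,1/q)^{n-1}=(1+o(1))q^{1-n}$. So some $B$ has at
least $(\kappa_0-o(1))\max(|B|,1/q)^{n-1}$ solutions. There are never
more than $|B|^{n-1}$ solutions, so $|B|\to\infty$. $\square$

\prf{inequality \eqref{constr}} Let $D=[K:\QQ]$, let $\cI$ attain
$\Delta_K(a)$, and put $T=\max h_K(\cI)$. Let $\sigma$ run over the
$D$ complex embeddings of $K$. As $t\to\infty$, the number of
$y\in\cO_K$ with all $|\sigma y|\le t$ is asymptotic to $c_Kt^D$ for
some $c_K>0$.

For each value $I$ of $\cI$ fix $l\in I$. Let $\mathfrak a$ be the
fractional ideal generated by the numbers $a_k/a_l$, $k\in I$, and
put
$$
B_I=a_l^{-1}\big\{y\in\mathfrak a^{-1}:\
|\sigma(ya_k/a_l)|\le t\text{ for all }k\in I
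\text{ and all }\sigma\big\}.
$$
Counting lattice points gives $|B_I|\sim c_Kt^De^{-h_K(I)}$. Given
$\cI=I$, let $X$ be the difference of two independent uniform points
of $B_I$. Then $Q(X)\le(1+o(1))e^T/(c_Kt^D)$.

Let $\cI_k$ be the copy of $\cI$ used for $X_k$. The event that
$k\in\cI_k$ for all $k$ has probability $\prod_k\PP(k\in\cI)$.
Conditionally on it, the $a_kX_k$ are independent symmetric elements
of $\cO_K$ with $\EE|\sigma(a_kX_k)|^2\le2t^2$. Thus, with
conditional probability at least $1/2$, the sum $S_a$ lies in the
ball $\sum_\sigma|\sigma y|^2\le4nDt^2$. The indicator of this ball
is at most $\exp(D-\sum_\sigma|\sigma y|^2/(4nt^2))$. Integrating,
we see that the ball contains at most
$(1+o(1))(e^2\pi n)^{D/2}c_Kt^D$ points of $\cO_K$. The
characteristic function of $S_a$ is nonnegative, so the largest atom
is at zero. Since $4e^2\pi<100$, for large $t$ we obtain
\begin{equation}\label{zero}
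\PP(S_a=0)\ge e^{-\Delta_K(a)}(100n)^{-D/2}\,Q(X).
\end{equation}
This proves \eqref{constr}. $\square$

\medskip
In particular, $\kappa=\kappa(a)>0$. From now on $n\ge6$ and
\begin{equation}\label{L0}
L_0=\frac{n-1}{n-2}\,\log\frac2\kappa+1 .
\end{equation}

\begin{lemma}\label{l3}
There are a number field\/ $K\subset\RR$ of degree
\begin{equation}\label{deg}
D\le2L_0/\log(n/e)
\end{equation}
and a sequence of tuples\/ $(B,B_1,\dots,B_n,x,u)$, where\/
$B_k\subset B\subset\RR$, $N=|B|\to\infty$, $x\in\RR$ and\/
$u\in\RR\setminus\{0\}$, with the following properties.

{\rm(a)} The equation\/ $\sum_ka_ky_k=x$ has at least\/
$e^{-L_0}N^{n-1}$ solutions in\/ $B_1\times\dots\times B_n$.

{\rm(b)} If\/ $a_k/a_l\notin K$, then\/ $B_k\cap B_l=\varnothing$.

{\rm(c)} Let\/ $Y=(Y_1,\dots,Y_n)$ be uniform on these solutions,
and put\/ $W_R=\sum_{k\in R}a_kY_k$ for\/ $R\subset[n]$. If\/
$2\le|R|\le n-2$ and\/ $s\in\cO_K$ is fixed, then the total
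variation distance between the laws of\/ $W_R$ and\/ $W_R+su$ tends
to zero.
\end{lemma}

\prf{Lemma \ref{l3}} Lemma \ref{l2} gives $B$ and $x$ with at least
$(\kappa-o(1))N^{n-1}$ solutions. We pass to subsequences freely.
If $|U_k|\le N$ for all $k$, then for any $k\ne l$ the equation
$z_1+\dots+z_n=x$ has at most
\begin{equation}\label{energy}
N^{n-5/2}\,\cE(U_k,U_l)^{1/2}
\end{equation}
solutions in $U_1\times\dots\times U_n$. To see this, fix $n-3$ of
the other variables and apply the Cauchy--Schwarz inequality.

Put $\theta=(\kappa/4n)^4$. Repeated use of the
Balog--Szemer\'edi--Gowers theorem splits $\bigcup_ka_kB$ into a set
$P_0$ with $\cE(P_0,P_0)\le\theta N^3$ and boundedly many sets
$P_i$, $i\ge1$, with $N=O(|P_i|)$ and $|P_i-P_i|=O(N)$. We may
assume that their number is constant, and that each ratio
$|P_i-P_j|/N$, $i,j\ge1$, is bounded or tends to infinity. By the
triangle inequality, boundedness is an equivalence relation. Merge
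the sets of each class into one. The triangle inequality with
$C=P_i\cap(P_j+z)$ then gives $\max_z|P_i\cap(P_j+z)|=o(N)$, and so
$\cE(P_i,P_j)=o(N^3)$, for distinct $i,j\ge1$. Also
$\cE(P_0,a_lB)\le\theta^{1/2}N^3$ by the Cauchy--Schwarz inequality.

For $i\ge1$, let $\kappa_iN^{n-1}$ be the number of solutions with
all $a_ky_k\in P_i$. By \eqref{energy},
$\sum_i\kappa_i\ge\kappa-n\theta^{1/4}-o(1)\ge\kappa/2$. On the
other hand,
$$
\sum_i\kappa_i^{1/(n-1)}
\le\sum_i\prod_{k=2}^n\Big(\frac{|a_kB\cap P_i|}N\Big)^{1/(n-1)}\le1
$$
by the inequality of the means. Hence
$\kappa_i\ge(\kappa/2)^{(n-1)/(n-2)}=e^{1-L_0}$ for some~$i$. Write
$P=P_i$ and $B_k=\{y\in B:a_ky\in P\}$.

We may assume that all ratios $|B_k\cap B_l|/N$ converge. Let $K$ be
the field generated by those $a_k/a_l$ for which the limit is
positive. We claim that
\begin{equation}\label{comm}
|P-\omega P|=O(N)\qquad\text{for each }\omega\in K.
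\end{equation}
For a generator $\omega=a_k/a_l$, use the triangle inequality with
$C=a_k(B_k\cap B_l)\subset P\cap\omega P$. The property is clearly
preserved by inversion. By the covering lemma and the
Pl\"unnecke--Ruzsa inequality, it holds if and only if $\omega P$ is
covered by $O(1)$ translates of $P-P$, and sums and differences of
sets so covered are again so covered. Thus the property is also
preserved by sums, differences and products. This proves
\eqref{comm}.

Now delete from each $B_k$ its intersections with those $B_l$ for
which $a_k/a_l\notin K$. This removes $o(N)$ points and
$o(N^{n-1})$ solutions, so (a) and (b) hold.

Let $f_k=N^{-1}\mathbf 1_{a_kB_k}$, and let $f_R$ be the convolution
of the $f_k$, $k\in R$. We claim that for any fixed
$\omega_1,\dots,\omega_r\in K$ one can choose $u\ne0$ so that
\begin{equation}\label{per}
\|f_R(\cdot+\omega_iu)-f_R\|_1\to0\qquad(1\le i\le r,\ |R|\ge2).
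\end{equation}
It is enough to treat $R=\{k,l\}$. Put $P^*=\bigcup_i\omega_iP$. By
\eqref{comm}, $|P+P+P^*|=O(N)$. Convolution with $f_k$ maps
$\ell^2(P+P^*)$ to $\ell^2(P+P+P^*)$, and the square of its
Hilbert--Schmidt norm is at most $|P+P^*|/N=O(1)$. For each
$\delta>0$ it therefore has boundedly many singular values
above~$\delta$, and the image of the unit ball is covered by
boundedly many balls of radius $2\delta$. Since
$\|f_l\|_2\le N^{-1/2}$, the functions $f_R(\cdot-z)$, $z\in P^*$,
fall into boundedly many classes of $\ell^2$-diameter at most
$4\delta N^{-1/2}$, hence of $\ell^1$-diameter $O(\delta)$. As
$|P|\to\infty$, there are distinct $p,p'\in P$ such that $\omega_ip$
and $\omega_ip'$ give the same class for every $i$ and every
pair~$R$. Take $u=p-p'$ and let $\delta$ tend to zero slowly. This
proves \eqref{per}.

To bound the degree, suppose that $\omega_1,\dots,\omega_r$ are
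linearly independent over $\QQ$, and identify the group
$\sum_i\ZZ\omega_iu$ with $\ZZ^r$. Let $X$ be uniform on $B$. By
(a), \eqref{per} and $\|f_k\|_\infty\le1/N$,
\begin{equation}\label{near}
\PP(S_a=x-z)\ge f_{[n]}(x-z)\ge(e^{-L_0}-o(1))/N
\end{equation}
for each fixed $z\in\ZZ^r$. Let $\beta$ be the continuous density of
a sum of $n$ independent uniform points of $[0,1]^r$. It has bounded
support, and $\sum_{z\in\ZZ^r}\beta(z)=1$. Condition on the cosets
of $\ZZ^r$ containing the $a_kX_k$, and let $t_k$ be the number of
points of $a_kB$ in the $k$th coset. Identify each coset with
$\ZZ^r$ and add a uniform point of $[0,1]^r$ to each summand. The
$k$th summand then has a density bounded by $1/t_k$. Lemma~\ref{l1}
and convexity give
$$
\sum_{z\in\ZZ^r}\beta(z)\,\PP(S_a=x-z)
\le\Big(\frac en\Big)^{r/2}\frac1n\sum_{k=1}^n
\EE\,\frac{\mathbf 1\{S_a\in x+\ZZ^r\}}{t_k}.
$$
Each expectation is at most $1/N$. Indeed, given the other summands,
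only one coset for $a_kX_k$ contributes, and it has probability
$t_k/N$. Comparison with \eqref{near} yields
$e^{-L_0}\le(e/n)^{r/2}$. So $K$ is a number field, and \eqref{deg}
holds.

Finally, choose $u$ from \eqref{per} for an integral basis of
$\cO_K$. We have
$\PP(W_R=z)=f_R(z)f_{R^c}(x-z)/f_{[n]}(x)$, where
$R^c=[n]\setminus R$. Both factors in the numerator are at most
$1/N$, and the denominator is at least $e^{-L_0}/N$. Hence
\eqref{per} implies~(c). $\square$

\medskip
Fix this field $K$ and write $h=h_K$. Divide $[n]$ into classes by
the relation $a_k/a_l\in K$, and write $a_k=\alpha_kb_k$, where
$\alpha_k\in\cO_K$ and $b_k$ depends only on the class of~$k$. For
admissible $J$ we then have
$h(J)=\sum_v\max_{k\in J}\log|\alpha_k|_v$.

Given $\Lambda>0$, call a place \emph{small} if it is archimedean or
if its residue field has at most $e^\Lambda$ elements. There are at
most $De^\Lambda$ small places. At any other place, two distinct
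values of $\log|\cdot|_v$ differ by more than~$\Lambda$.

\begin{lemma}\label{l4}
Let\/ $0<\eps\le1/100$. There are\/ $C_1,C_2\ge1$, depending only
on\/~$\eps$, a probability space\/ $(\Omega,\mu)$, sets\/
$A_k\subset\Omega$ of measure\/ $\pi_k>0$, numbers\/ $d_k\ge0$
$(5\le k\le n)$, and a real number\/ $T$ such that
\begin{gather}
T+\sum_{k\ge5}\log\frac1{\pi_k}\le(1+13\eps)L_0,\label{budget}\\
\sum_{k\ge5}\log\frac1{\pi_k}\le4L_0,\qquad
\sum_{k\ge5}d_k\le C_1L_0 .\label{sums}
\end{gather}
Moreover, let\/ $J\subset\{5,\dots,n\}$ be nonempty, and suppose
that\/ $A_J=\bigcap_{k\in J}A_k$ is nonempty. Then\/ $J$ is
admissible and, for every\/ $\Lambda\ge4/\eps$,
\begin{equation}\label{inter}
(1-\eps)h(J)\le T+\log\frac1{\mu(A_J)}
+C_2\sum_{k\in J}(1+d_k)+6De^\Lambda .
\end{equation}
\end{lemma}

\prf{Lemma \ref{l4}} We use the objects of Lemma \ref{l3}, and begin
by choosing a partial sum. Let $\HH$ denote Shannon entropy, and let
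$Y_R=(Y_k)_{k\in R}$. Put
\begin{gather*}
\Phi(R)=|R|\log N-\HH(Y_R),\\
\partial_k(R)=\Phi(R\cup\{k\})-\Phi(R\setminus\{k\})
=\log N-\HH(Y_k\mid Y_{R\setminus\{k\}}).
\end{gather*}
Both functions are nonnegative and nondecreasing in~$R$. By (a),
$\HH(Y)\ge(n-1)\log N-L_0$. Any $n-1$ coordinates determine $Y$, so
$\Phi(R)\le L_0$ for $R\ne[n]$. The sum $W_R$ is a function of $Y_R$
and also a function of $Y_{R^c}$. Its entropy is therefore at most
their mutual information, whence
\begin{equation}\label{HW}
\HH(W_R)-\log N\le L_0-\Phi(R)-\Phi(R^c).
\end{equation}

For $0\le t\le1$, let $R_t$ consist of one of the pairs $\{1,2\}$,
$\{3,4\}$, chosen with equal probabilities, and of each $k\ge5$
independently with probability~$t$. Then $R_t^c$ has the law of
$R_{1-t}$. The function
$$
\psi(t)=\frac d{dt}\,\EE\,\Phi(R_t)=\sum_{k\ge5}\EE\,\partial_k(R_t)
$$
is nonnegative and nondecreasing, and $\int_0^1\psi(t)\,dt\le L_0$.
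Consequently there is $\tau\in[\eps e^{-1/\eps},\eps]$ with
$\tau\psi(1-\tau)\le\eps L_0$. Also $\psi(\tau)\le2L_0$.

Take $R=R_\tau$, and regard it as fixed when entropies are computed.
For $k\ge5$, let $R^k$ be the symmetric difference of $R$ and
$\{k\}$. All these sets have between $2$ and $n-2$ elements. Put
$$
e_k=\log N-\HH(Y_k\mid W_R),\qquad
e_k'=\log N-\HH(Y_k\mid W_{R^k}).
$$
If $k\notin R$, then $e_k\le\partial_k(R)$ and
$e_k'\le\partial_k(R^c)$. If $k\in R$, the two bounds are
interchanged. The numbers $\partial_k(R)$ and $\partial_k(R^c)$ do
not depend on whether $k\in R$. Hence
$$
\EE\sum_{k\ge5}e_k\le(1-\tau)\psi(\tau)+\tau\psi(1-\tau).
$$
Since $\EE\,\Phi(R^c)\ge\int_\tau^{1-\tau}\psi(t)\,dt
\ge(1-2\tau)\psi(\tau)$, inequality \eqref{HW} gives
\begin{equation}\label{av1}
\EE\Big(\HH(W_R)-\log N+\sum_{k\ge5}e_k\Big)\le(1+3\eps)L_0.
\end{equation}
We also have
\begin{equation}\label{av2}
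\EE\sum_{k\ge5}(e_k+e_k')\le\psi(\tau)+\psi(1-\tau)
\le2e^{1/\eps}L_0 .
\end{equation}

Next we pass to a group with one coordinate for each relevant place.
Write the $K$-linear span of $u$ and of all the sets $b_kB$ as
$V_0\oplus Ku$. Choose a finite set $\Sigma$ of places, containing
the archimedean ones, outside which all $\alpha_k$ are units and the
$u$-coordinates of all points of the sets $b_kB$ are integral. Let
$\cO_\Sigma$ be the ring of elements of $K$ that are integral
outside~$\Sigma$. Define
$$
\Gamma=V_0\times\prod_{v\in\Sigma}K_v,\qquad
\iota(y_0+su)=\big(y_0,(s)_{v\in\Sigma}\big)
\quad(y_0\in V_0,\ s\in K).
$$
Here the countable group $V_0$ is discrete and carries counting
measure. Its coordinate has index $v=0$, and we put $|\alpha|_0=1$
for $\alpha\ne0$. The map $\iota$ is $K$-linear. By the Chinese
remainder theorem, the lattice $\iota(V_0\oplus\cO_\Sigma u)$ has
the fundamental domain
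$$
\Pi=\{0\}\times\Pi_\infty\times\prod_{v\in\Sigma,\ v\nmid\infty}\cO_v,
$$
where $\Pi_\infty$ is a fixed fundamental parallelepiped of $\cO_K$
in $\prod_{v\mid\infty}K_v$, and $\cO_v$ is the valuation ring
of~$K_v$. Normalize the Haar measures so that $\Pi$ has measure one.

Let $\mu$ be the uniform distribution on $\Omega=B\times\Pi$. For
$k\ge5$ and $\omega=(y,\zeta)\in\Omega$ put
$$
g_k(\omega)=\chi_k\alpha_k\big(\iota(b_ky)+\zeta\big),
$$
where $\chi_k=1$ if $k\notin R$, and $\chi_k=-1$ if $k\in R$. Let
$\eta,\eta'$ be uniform on $\Pi$, independent of each other and
of~$Y$. Set
$$
Z=\iota(W_R)+\eta,\qquad\xi_k=(Y_k,\eta'),\qquad Z_k=Z+g_k(\xi_k).
$$
We also write $\HH$ for entropy with respect to Haar measure
on~$\Gamma$. Then $\HH(Z)=\HH(W_R)$ and
$\HH(Z\mid\xi_k)=\HH(W_R\mid Y_k)=\HH(W_{R^k}\mid Y_k)$.

Write $\eta+\chi_k\alpha_k\eta'=\iota(su)+\eta''$ with
$\eta''\in\Pi$. The random element $s$ is independent of $Y$ and
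lies in a finite subset of $\cO_K$ that does not depend on~$N$.
Since $Z_k=\iota(W_{R^k}+su)+\eta''$, we have
$\HH(Z_k)\le\HH(W_{R^k}+su)$. The difference
$\HH(W_{R^k}+su)-\HH(W_{R^k})$ is the mutual information of $s$ and
$W_{R^k}+su$, and it tends to zero by~(c). Therefore
\begin{equation}\label{MI}
\HH(Z)-\HH(Z\mid\xi_k)\le e_k,\qquad
\HH(Z_k)-\HH(Z\mid\xi_k)\le e_k'+o(1).
\end{equation}

Fix an order on $\{0\}\cup\Sigma$. Factor the densities of $Z$ and
$Z_k$ as $p=\prod_vp_v$ and $p_k=\prod_vp_{k,v}$, where the $v$th
factor is the conditional density of the $v$th coordinate given the
earlier ones. We take versions that integrate to one for all values
of the earlier coordinates. Factor the conditional density of $Z$
given $\xi_k=\omega$ in the same way, as
$\prod_v\widetilde p_{k,v}(z\mid\omega)$. Put
$$
r_{k,v}=\log\frac{\widetilde p_{k,v}(z\mid\omega)}{p_v(z)},\qquad
r'_{k,v}=\log\frac{\widetilde p_{k,v}(z\mid\omega)}
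{p_{k,v}(z+g_k(\omega))},
$$
and $r_k=\sum_vr_{k,v}$, $r_k'=\sum_vr'_{k,v}$. The function
$\varphi(r)=r+e^{-r}-1$ satisfies $\varphi(r)\ge\max(0,|r|-1)$.
Define
$$
\rho_k(z,\omega)=\varphi(r_k)+\varphi(r_k')
+\sum_v\big(\varphi(r_{k,v})+\varphi(r'_{k,v})\big).
$$
We set $\rho_k=\infty$ if one of the densities vanishes, or if
$\omega=(y,\zeta)$ and $\PP(Y_k=y)=0$.

At $(z,\omega)=(Z,\xi_k)$, each of the variables
$r=r_{k,v},r'_{k,v},r_k,r_k'$ satisfies $\EE e^{-r}\le1$, because
Haar measure is translation invariant. Hence
$\EE\,\varphi(r)\le\EE\,r$. The means of $r_k$ and $r_k'$ are the
left-hand sides in \eqref{MI}. Thus
\begin{equation}\label{rho}
\EE\,\rho_k(Z,\xi_k)\le2(e_k+e_k')+o(1).
\end{equation}
Note that the number of places does not enter this bound.

Let $\nu_k$ be the conditional law of $\xi_k$ given $Z=z$. Let
$\widetilde e_k$ be its relative entropy with respect to $\mu$, and
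put
$$
d_k=\int\rho_k(z,\omega)\,\nu_k(d\omega),\qquad
T=\log\frac1{Np(z)}.
$$
Averaged over $z$, the numbers $\widetilde e_k$ and $T$ have means
$e_k$ and $\HH(W_R)-\log N$. At most $N^{n-2}$ solutions have a
given value of $W_R$, so $T\ge-L_0$ almost surely. Fix a term of the
sequence so far out that, by \eqref{av2} and \eqref{rho}, the mean
of $\sum_kd_k$ over $R$ and $z$ is at most $5e^{1/\eps}L_0$. Put
$C_1=15e^{1/\eps}/\eps$. By \eqref{av1} we can fix $R$ and $z$ with
$T\ge-L_0$ and
\begin{equation}\label{pick}
T+\sum_{k\ge5}\widetilde e_k+\frac3{C_1}\sum_{k\ge5}d_k
\le(1+4\eps)L_0 .
\end{equation}
In particular, $\sum_k\widetilde e_k\le3L_0$ and
$\sum_kd_k\le C_1L_0$.

Put $C_2=C_1\eps^{-1}\log(1/\eps)$ and
$$
A_k=\{\omega:\ \rho_k(z,\omega)\le C_2(1+d_k)\},\qquad
\pi_k=\mu(A_k).
$$
By Markov's inequality,
$\delta_k=1-\nu_k(A_k)\le\min(1,d_k)/C_2\le\eps$. Relative entropy
does not increase on passing to the partition
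$\{A_k,\Omega\setminus A_k\}$, so
\begin{align*}
\widetilde e_k&\ge(1-\delta_k)\log\frac{1-\delta_k}{\pi_k}
+\delta_k\log\frac{\delta_k}{1-\pi_k}\\
&\ge(1-2\eps)\log\frac1{\pi_k}-\delta_k\log\frac1\eps .
\end{align*}
In the second line we used $(1-\delta)\log(1-\delta)\ge-\delta$, the
bound $\log t\le\eps t-1+\log(1/\eps)$ with
$t=(1-\pi_k)/\delta_k$, and $1-\pi_k\le\log(1/\pi_k)$. Summation
gives
$$
(1-2\eps)\sum_{k\ge5}\log\frac1{\pi_k}
\le\sum_{k\ge5}\widetilde e_k+\eps L_0 .
$$
Together with \eqref{pick}, this proves \eqref{sums} and then
\eqref{budget}.

It remains to prove the assertion on intersections. Since
$A_k\subset B_k\times\Pi$, property (b) shows that $J$ is
admissible. Let $b$ be the common value of $b_k$, $k\in J$, and fix
$l\in J$. For each $v\in\{0\}\cup\Sigma$ choose $k(v)\in J$
maximizing $|\alpha_k|_v$, taking $k(v)=l$ whenever possible. Let
$V=\{v:k(v)\ne l\}$. Each place of $V$ that is not small contributes
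more than $\Lambda$ to
$h(J)=\sum_v\log|\alpha_{k(v)}/\alpha_l|_v$. Hence
\begin{equation}\label{V}
|V|\le De^\Lambda+h(J)/\Lambda .
\end{equation}
Integrating over the coordinates from the last to the first, we get
\begin{equation}\label{one}
\int_\Gamma\prod_v|\alpha_{k(v)}|_v\;
p_{k(v),v}\big(z+\chi_{k(v)}\alpha_{k(v)}w\big)\,dw=1 .
\end{equation}
The map $\omega=(y,\zeta)\mapsto w=\iota(by)+\zeta$ takes $A_J$ onto
a set of Haar measure $N\mu(A_J)$. On this set the logarithm of the
integrand is
$$
h(J)+\log p(z)+(r_l-r_l')
+\sum_{v\in V}\big((r_{k(v),v}-r'_{k(v),v})-(r_{l,v}-r'_{l,v})\big).
$$
Since $|r|\le\varphi(r)+1$, this is at least
$$
h(J)+\log p(z)-C_2\sum_{k\in J}(1+d_k)-4|V|-2 .
$$
Now \eqref{one} and \eqref{V} imply \eqref{inter}. $\square$

\prf{Theorem \ref{t2}} Only \eqref{conv} remains to be proved. Fix
$0<\eps\le1/100$, apply Lemma~\ref{l4}, and put
$m=\lceil C_1C_2/\eps\rceil$. Below, $\lambda$ is sufficiently large
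in terms of~$\eps$, and then $n$ is sufficiently large in terms of
$\eps$ and~$\lambda$. For smaller $n$, \eqref{conv} holds with
$K=\QQ$, since $\Delta_{\QQ}(a)\le n\log n$. By \eqref{deg}, $L_0/D$
tends to infinity with $n$, uniformly in~$a$. Put
$$
\Lambda=\lambda^2,\qquad\theta=e^{-2\lambda},\qquad
s=\lceil7L_0/\Lambda\rceil+2\le8L_0/\lambda^2 .
$$
We may assume that $6\Lambda De^\Lambda\le\eps L_0$ and
$2\log n\le5L_0$. Averaging \eqref{inter} over singletons and using
\eqref{sums}, we also obtain
\begin{equation}\label{Tlow}
T\ge-2\eps L_0 .
\end{equation}

Say that an admissible set $J$ \emph{dominates} an index $k$ if
$J\cup\{k\}$ is admissible and
$|\alpha_k|_v\le e^\Lambda\max_{j\in J}|\alpha_j|_v$ for all~$v$.
Let $\overline J$ be the set of indices dominated by~$J$, and put
$\overline\varnothing=\varnothing$. In passing from $J$ to
$\overline J$, the maxima can grow at small places only. Therefore
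\begin{equation}\label{closure}
h(\overline J)\le h(J)+\Lambda De^\Lambda\le h(J)+\eps L_0 .
\end{equation}
If $J\cup\{k\}$ is admissible and $k\notin\overline J$, where
$J\ne\varnothing$, then $h(J\cup\{k\})>h(J)+\Lambda$.

Let $E$ be the set of $k\ge5$ with $d_k+\log(1/\pi_k)\le\lambda$.
Choose $\omega$ with law $\mu$, and let
$I(\omega)=\{k\ge5:\omega\in A_k\}$. Starting from
$J_0=\varnothing$, repeat the following step. Put
$U=E\setminus\overline{J_0}$. If $|J_0|<s$ and
$|U\cap I(\omega)|>\theta|U|$, add to $J_0$ a uniformly chosen
element of $U\cap I(\omega)$. Otherwise stop.

Call $k\in E$ \emph{lost} if the procedure stops with $|J_0|<s$ and
$k\in U\cap I(\omega)$. Let $\ell_k$ be the probability of this
event. The number of lost indices is at most
$2\theta|E\setminus I(\omega)|$. Hence, by \eqref{sums},
\begin{equation}\label{lost}
\sum_{k\in E}\ell_k\le2\theta\sum_{k\in E}(1-\pi_k)\le8\theta L_0 .
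\end{equation}
Let $G$ consist of $[n]\setminus E$ and of those $k\in E$ for which
$\ell_k>\pi_k/4$. Since $\pi_k\ge e^{-\lambda}$ on $E$, we get
$|G|\le(C_1+40)L_0/\lambda$ from \eqref{sums} and \eqref{lost}. Our
choice of $\lambda$ thus ensures that each of the three numbers
\begin{equation}\label{negl}
\begin{gathered}
C_2\big((1+\lambda)s+|G|\big),\qquad
\log\big((s+1)\theta^{-s}2^{|G|}\big),\\
|G|\,(1+\log(2m))
\end{gathered}
\end{equation}
is at most $\eps L_0$.

Let $G_0$ consist of $1,2,3,4$ and of those $k\in G$, $k\ge5$, for
which $C_2d_k>\eps L_0$. Then $|G_0|\le m+4$. Split $G\setminus G_0$
into sets $G_1,\dots,G_m$ with $C_2\sum_{k\in G_i}d_k\le2\eps L_0$,
by adding the indices one at a time to the set with the smallest
sum. Choose $i\in[m]$ uniformly, independently of everything else,
and put
$$
J_1=I(\omega)\cap G_i,\qquad J=J_0\cup J_1 .
$$

Say that \emph{failure} occurs if $\mu(A_J)<e^{-\eps L_0}n^{-2}$,
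where $A_\varnothing=\Omega$. To estimate its probability, give to
each possible ordered list $J_0$ the weight $\prod|U|^{-1}$, the
product being over the steps at which its elements were added. The
sets $U$ are determined by the list, and the weights of the lists of
any given length sum to at most one. Given $\omega$, the probability
of a list is at most $\theta^{-s}$ times its weight. A pair
$(J_0,J_1)$ can occur only if $\omega\in A_J$, and there are at most
$2^{|G|}$ possible sets~$J_1$. Therefore, by \eqref{negl},
\begin{equation}\label{fail}
\PP(\text{failure})\le(s+1)\theta^{-s}2^{|G|}e^{-\eps L_0}n^{-2}
\le n^{-2}.
\end{equation}

Suppose that there is no failure and $J\ne\varnothing$. By
\eqref{negl} and the choice of the $G_i$, we have
$C_2\sum_{k\in J}(1+d_k)\le3\eps L_0$. So \eqref{inter} gives
$$
(1-\eps)h(J)\le T+2\log n+5\eps L_0 .
$$
By \eqref{budget}, $h(J)\le7L_0$. Each step after the first
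increased $h(J_0)$ by more than $\Lambda$, so $|J_0|<s$. Put
$\cI_0=\overline J$ in this case, and $\cI_0=\{1\}$ in all other
cases. By \eqref{closure} and \eqref{Tlow}, always
\begin{equation}\label{height}
0\le h(\cI_0)\le T+2\log n+13\eps L_0 .
\end{equation}

If there is no failure, then $\cI_0$ contains $J_1$ and every index
of $E\cap I(\omega)$ that is not lost. Thus, by \eqref{fail},
\begin{align*}
\PP(k\in\cI_0)&\ge\pi_k-\ell_k-n^{-2}&&(k\notin G),\\
\PP(k\in\cI_0)&\ge\pi_k/m-n^{-2}&&(k\in G\setminus G_0).
\end{align*}
For $k\notin G$ we have $\ell_k+n^{-2}\le\pi_k/2$. Hence
\eqref{lost} gives
$$
\sum_{k\notin G}\log\frac{\pi_k}{\PP(k\in\cI_0)}
\le2e^\lambda\big(8\theta L_0+n^{-1}\big)\le\eps L_0 .
$$

Finally, let $\cI=\{k\}$ with probability $1/(2n)$ for each
$k\in G$, and let $\cI=\cI_0$ with the remaining probability
$1-|G|/(2n)\ge\max(1/2,e^{-|G|/n})$. Then
$\PP(k\in\cI)\ge\pi_k/(2m)$ on $G\setminus G_0$, and
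$\PP(k\in\cI)\ge1/(2n)$ on~$G_0$. Using \eqref{negl} once more, we
obtain
$$
\sum_{k=1}^n\log\frac1{\PP(k\in\cI)}
\le\sum_{k\ge5}\log\frac1{\pi_k}+2\eps L_0+(m+4)\log(2n).
$$
All values of $\cI$ are admissible and obey the bound
\eqref{height}. By \eqref{budget},
$$
\Delta_K(a)\le(1+28\eps)L_0+c(\eps)\log n .
$$
For large $n$, \eqref{L0} and \eqref{deg} give $L_0\le(1+\eps)L$ and
$\frac12D\log n\le(1+\eps)L_0$. Since $\eps$ may be taken
arbitrarily small, \eqref{conv} follows. $\square$

\prf{Theorem \ref{t1}} For integer coefficients, $h_K=[K:\QQ]\,h_{\QQ}$,
so $\Delta_K(a)\ge\Delta(a)$. The first inequality in \eqref{main}
therefore follows from \eqref{conv}. For the second, take $X$
uniform on~$B$. For the third, use \eqref{zero} with $K=\QQ$, apply
Lemma~\ref{l2} with $x=0$, and clear the denominators in~$B$.
$\square$

\prf{Corollary \ref{c1}} Here
$h(I)=\log(\operatorname{lcm}(I)/\min I)$. Let $p$ run over the
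primes in $(n/\log n,n]$, and let $m_p$ be the number of multiples
of $p$ in~$[n]$. For large $n$, no $k\le n$ is divisible by two of
these primes. Put
$$
\Xi=\sum_pm_p\log\frac{\log n}{m_p}.
$$
By the prime number theorem with its classical error term, the
number of primes in $(n/(j+1),n/j]$ is asymptotic to
$n/(j(j+1)\log n)$, uniformly for $j\le\log n$. Hence
$$
\Xi\sim\frac{n(\log\log n)^2}{2\log n},\qquad
\sum_pm_p\ll\frac{n\log\log n}{\log n}.
$$

For any $\cI$, let $t_p$ be the probability that $p$ divides
$\operatorname{lcm}(\cI)$. Then $\PP(k\in\cI)\le t_p$ whenever
$p\mid k$, and $\max h(\cI)\ge\sum_pt_p\log p-\log n$. For all
$t>0$,
$$
m_p\log\frac1t+t\log p\ge m_p\log\frac{e\log p}{m_p}
\ge m_p\log\frac{\log n}{m_p}.
$$
Therefore $\Delta(a)\ge\Xi-\log n$.

Conversely, lay half-open intervals of lengths $m_p/\log n<1$ end to
end, and select the primes whose intervals meet a uniformly shifted
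copy of~$\ZZ$. Each $p$ is selected with probability $m_p/\log n$,
and at most $1+\sum_pm_p/\log n$ primes are selected. Let $\cI$
consist of the $k\le n$ that are divisible by no unselected~$p$. The
sum in \eqref{Delta} is then equal to~$\Xi$. Each prime contributes
at most $\log n$ to $\log\operatorname{lcm}(\cI)$, so
$h(\cI)\ll n\log\log n/\log n$. Thus $\Delta(a)\sim\Xi$, and
Theorem~\ref{t1} applies. $\square$

\prf{Corollary \ref{c3}} Put $\beta=\min_s(\log s+s^{-1}\log M)$.
Since $K_a=\QQ(b)$ is fixed, by Corollary~\ref{c2} it suffices to
show that $n\beta-\log M\le\Delta(a)\le n\beta$ for large~$n$.

For $K=\QQ(b)$ we have $h_K(I)=(\max I-\min I)\log M$. Divide $[n]$
into $s$ intervals of nearly equal length and choose one uniformly.
This gives $\Delta(a)\le n\log s+(n/s)\log M$, and so
$\Delta(a)\le n\beta$.

For the lower bound, let $K\subset\QQ(b)$. If no positive power of
$b$ lies in $K$, only singletons are admissible, and
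$\Delta_K(a)=n\log n$. Otherwise let $b^j$ be the least such power.
Then $j[K:\QQ]\ge[\QQ(b):\QQ]$. An admissible set $I$ lies in one
residue class modulo~$j$, and
$$
h_K(I)=\frac{[K:\QQ]}{[\QQ(b):\QQ]}(\max I-\min I)\log M
\ge\frac{\max I-\min I}j\,\log M .
$$
Let $w-1$ be the largest value of $(\max\cI-\min\cI)/j$. Colour $k$
by the residue modulo $w$ of the integer part of $k/j$. Every value
of $\cI$ contains at most one index of each colour. By Jensen's
inequality, a colour with $s\ge1$ indices contributes at least
$s\log s\ge s\beta-\log M$ to the sum in \eqref{Delta}. There are at
most $w$ colours, and $\max h_K(\cI)\ge(w-1)\log M$. Hence
$\Delta_K(a)\ge n\beta-\log M$. $\square$

\begin{thebibliography}{99}

\bibitem{Aa} J. Aaronson, \emph{Maximising the number of solutions
to a linear equation in a set of integers}, Bull. London Math. Soc.
{\bf51} (2019); arXiv:1801.07135.

\bibitem{AZ} T. V. Arak, A. Yu. Zaitsev, \emph{Uniform limit
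theorems for sums of independent random variables}, Proc. Steklov
Inst. Math. {\bf174} (1988).

\bibitem{BC} S. G. Bobkov, G. P. Chistyakov, \emph{Bounds on the
maximum of the density for sums of independent random variables},
J. Math. Sci. {\bf199} (2014), 100--106.

\bibitem{BG} E. Bombieri, W. Gubler, \emph{Heights in Diophantine
Geometry}, Cambridge Univ. Press, 2006.

\bibitem{Bu} B. Bukh, \emph{Sums of dilates}, Combin. Probab.
Comput. {\bf17} (2008), 627--639.

\bibitem{CL} D. Conlon, J. Lim, \emph{Sums of algebraic dilates},
arXiv:2508.18586.

\bibitem{CS} E. Croot, O. Sisask, \emph{A probabilistic technique
for finding almost-periods of convolutions}, Geom. Funct. Anal.
{\bf20} (2010), 1367--1396.

\bibitem{EZ} Yu. S. Eliseeva, A. Yu. Zaitsev, \emph{On the
Littlewood--Offord problem}, Zap. Nauchn. Semin. POMI {\bf431}
(2014), 72--81.

\bibitem{Er} P. Erd\H os, \emph{On a lemma of Littlewood and
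Offord}, Bull. Amer. Math. Soc. {\bf51} (1945), 898--902.

\bibitem{GEZ} F. G\"otze, Yu. S. Eliseeva, A. Yu. Zaitsev,
\emph{Arak inequalities for concentration functions and the
Littlewood--Offord problem}, arXiv:1506.09034.

\bibitem{GS} B. Green, O. Sisask, \emph{On the maximal number of
3-term arithmetic progressions in subsets of\/ $\ZZ/p\ZZ$}, Bull.
London Math. Soc. {\bf40} (2008), 945--955.

\bibitem{Ke} H. Kesten, \emph{A sharper form of the
Doeblin--L\'evy--Kolmogorov--Rogozin inequality for concentration
functions}, Math. Scand. {\bf25} (1969), 133--144.

\bibitem{KW} D. J. Kleitman, K. J. Winston, \emph{On the number of
graphs without 4-cycles}, Discrete Math. {\bf41} (1982), 167--172.

\bibitem{KM} J. K\"orner, K. Marton, \emph{New bounds for perfect
hashing via information theory}, European J. Combin. {\bf9} (1988),
523--530.

\bibitem{KP} D. Krachun, F. Petrov, \emph{Tight lower bound on
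$|A+\lambda A|$ for algebraic integer~$\lambda$}, arXiv:2311.09399.

\bibitem{Lev} V. F. Lev, \emph{On the number of solutions of a
linear equation over finite sets}, J. Combin. Theory Ser. A {\bf83}
(1998), 251--267.

\bibitem{LP} V. F. Lev, R. Pinchasi, \emph{Solving $a\pm b=2c$ in
elements of finite sets}, Acta Arith. {\bf163} (2014), 127--140.

\bibitem{LO} J. E. Littlewood, A. C. Offord, \emph{On the number of
real roots of a random algebraic equation.~III}, Mat. Sbornik
{\bf12} (1943), 277--286.

\bibitem{NV} H. Nguyen, V. Vu, \emph{Optimal inverse
Littlewood--Offord theorems}, Adv. Math. {\bf226} (2011),
5298--5319.

\bibitem{RT} P. Raghavendra, N. Tan, \emph{Approximating CSPs with
global cardinality constraints using SDP hierarchies}, Proc. 23rd
ACM--SIAM Symposium on Discrete Algorithms (2012), 373--387.

\bibitem{RS} \v Z. Ran\dj elovi\'c, X. Shao, M. W. Xu, S. Zhang,
Y. Zhou, \emph{Maximising the number of solutions to linear
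equations}, arXiv:2609.06975.

\bibitem{TV} T. Tao, V. Vu, \emph{Additive Combinatorics}, Cambridge
Univ. Press, 2006.

\bibitem{TV09} T. Tao, V. Vu, \emph{Inverse Littlewood--Offord
theorems and the condition number of random discrete matrices}, Ann.
of Math. {\bf169} (2009), 595--632.

\end{thebibliography}

\end{document}
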